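# Shattered Gradients at Finite Width: How much correlation survives depth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Balduzzi et al. (2017) showed that the correlation between the gradients of a rectifier network at two inputs is $2^{-L}$ at depth $L$, assuming that a quarter of the neurons in each layer are active for both inputs. We remove the assumption and determine the correlation at every width and depth. For He-initialized networks of width $N$, and inputs at angle $\theta\le\pi/2$, it is within absolute constant factors of
$$(1+L\theta)^{-3}+(1+N\theta)^{-1}.$$
Depth therefore never removes the correlation, and the infinite-width prediction fails at depth of order $N^{1/3}$. The same law holds for residual networks with arbitrary branch scalings, with an effective depth in place of $L$. We find the leading constants in every joint limit with $N\to\infty$. Finally, we prove that shattering is exponential when layers are mean-centered. There the $2^{-L}$ law holds, up to constants, precisely until depth $6.45\ldots\times\log N+O(1)$. Beyond that depth the rate per layer is $1-1/\pi+O(1/N)$.

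## 1. Introduction

Averaging gradients over a minibatch is useful only if gradients at different inputs have something in common. Balduzzi et al. (2017) observed that they have less in common as networks get deeper, and called the effect *shattering*. Their main theorem says that the gradients of a He-initialized feedforward net have variance $1$ and correlation $2^{-L}$.

The theorem assumes that half the neurons per layer are active for each input and a quarter for both. Its proof holds the activations fixed while averaging over the weights. In a real network the weights determine the activations. Later theory accounts for this by taking the width to infinity, or by expanding around that limit at fixed depth. However, the correlation is small in a deep network, so a small error due to finite width can dominate it.

We ask: **what is the correlation in a network of a given width and depth?** We answer with matching upper and lower bounds that make no assumption on the activations. All results concern networks at initialization, with Gaussian weights and zero biases.

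**Terminology.** The rectifier is $\rho(a)=\max(a,0)$. We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Constants are absolute unless stated otherwise. In particular, they do not depend on width, depth, angle or branch scalings.

### 1.1. How gradients shatter

**Shattering is polynomial, and then it stops.** In a He-initialized net the correlation decays like $(L\theta)^{-3}$ until it reaches a floor of order $1/(1+N\theta)$. It is never below $1/(2\pi N)$. The floor is present in directions orthogonal to both inputs, in every input dimension $d\geq3$.

**Skip-connections rescale depth.** A residual layer counts as a fraction of a plain layer. The exponent $3$ and the order of the floor are unchanged.

**Centering makes shattering exponential.** Suppose each layer subtracts the mean of its outputs. For orthogonal inputs the quarter assumption is then exact at infinite width. Even so, the rate $1/2$ is eventually wrong at every finite width $N\ge8$.

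### 1.2. Outline

Section 2 examines the quarter assumption. Section 3 states the results: theorem 1 gives the order of the correlation, theorem 2 the leading constants, and theorem 3 the centered case. The proofs are in the appendix.

### 1.3. Related work

At infinite width, angles evolve under the arc-cosine kernel of Cho & Saul (2009), and the gradient correlation is a product of derivatives of that kernel (Schoenholz et al., 2017; Jacot et al., 2018). The expansions of Hayou et al. (2019) imply that the product decays like $L^{-3}$. This exponent is therefore known at infinite width. Yang & Schoenholz (2017) found polynomial rates for infinitely wide resnets.

At finite width, Hanin & Nica (2020) treat gradients at one input. Seleznova & Kutyniok (2022) and Terjék & González-Sánchez (2025) estimate off-diagonal entries of the tangent kernel. Hanin (2022) and Nica & Ortmann (2026) give expansions in $1/N$ at fixed depth. Jakub & Nica (2023) and Li & Nica (2024) study the angle between two forward signals, the latter through a diffusion limit. Matzberger & Prochno (2026) show that differences in length dominate the distance between the images of antipodal inputs when $\sqrt N\ll L\ll N$. Fluctuations in length also cause our floor. To our knowledge, no earlier work gives the order of the gradient correlation uniformly in width and depth.

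Hermite expansions of deep kernels appear in Daniely et al. (2016). Liang & Tran-Bach (2020) read the coefficients at infinite width as the law of a branching process. Section A5 uses a finite-width version of their idea. The growth factor $\pi/(\pi-1)$ for the variance of gradients under centering is familiar from the mean-field theory of batch normalization (Yang et al., 2019; Luther & Seung, 2019).

## 2. Observations on co-activation

A neuron with Gaussian weights is active for both of two inputs at angle $\theta$ with probability $(\pi-\theta)/2\pi$. This is a quarter only for orthogonal inputs. A wide rectifier layer maps the cosine $c=\cos\theta$ to
$$\psi(c)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad\text{with}\quad\psi'(c)=1-\frac\theta\pi$$
(Cho & Saul, 2009). Since $\psi(0)=1/\pi$, orthogonality is lost after one layer. Co-activation then increases with depth, as Balduzzi et al. observed in their networks without normalization.

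Finite width adds a second effect. A layer stretches two inputs by different random factors, and a positively homogeneous network carries those factors to its output. The output thus keeps depending on the input after the directions have merged.

## 3. Analysis

Let $N\ge2$. The matrices $\mathbf W$ and $\mathbf V$ have $N$ rows and independent $\mathcal N(0,2/N)$ and $\mathcal N(0,1/N)$ entries respectively. They are drawn afresh for each layer. The two kinds of layer are
$$\textbf{plain: }x\mapsto\rho(\mathbf Wx),\qquad \textbf{residual: }x\mapsto\sqrt{1-s}\,x+\sqrt s\,\mathbf V\rho(\mathbf Wx).$$
We call $s\in(0,1]$ the *strength* of a residual layer. Plain layers have strength $1$.

A network has input $x\in\mathbb R^d$ with $d\ge3$, a plain first layer, and $L-1$ further layers of either kind. Its output is $f(x)=\mathbf w^\top x_L$, where $x_L$ is the last hidden layer and $\mathbf w\sim\mathcal N(0,I)$. Summing several such outputs would only rescale $f$. Put $\Lambda_l=s_1+\dots+s_l$. The **effective depth** is $\Lambda=\Lambda_L$. A feedforward net has only plain layers, so that $\Lambda=L$.

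**Proof strategy.** The covariance of gradients is the derivative of the covariance of outputs. We estimate the latter one layer at a time. Each error is proportional to the squared angle at that layer, and these squares are summable at any depth. The output covariance is a power series with nonnegative coefficients, which allows the estimate to be differentiated.

**Definition 1.** *Let $x,y$ be nonzero inputs at angle $\theta\in(0,\pi/2]$, and let $e$ be a unit vector orthogonal to both. The correlation of gradients is*
$$\mathcal R(\theta)=\frac{\mathbb E[\partial_ef(x)\,\partial_ef(y)]}{\sqrt{\mathbb E[\partial_ef(x)^2]\;\mathbb E[\partial_ef(y)^2]}},$$
*with expectations taken over the weights.*

The condition $\theta\le\pi/2$ is automatic when $x,y$ are outputs of an earlier rectifier layer. Corollary 1 treats derivatives with respect to individual neurons.

### 3.1. Feedforward and residual networks

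**Theorem 1** (correlation of gradients at every width and depth)**.** *For every network as above and every $\theta\in(0,\pi/2]$:*

*a) The variance of the gradient in every unit direction is $1$.*

*b) The correlation satisfies*
$$\mathcal R(\theta)\asymp\frac1{(1+\Lambda\theta)^3}+\frac1{1+N\theta},\qquad\text{and}\qquad\mathcal R(\theta)\ge\frac1{2\pi N}.$$

Part (a) is standard. Part (b) replaces the $2^{-L}$ law. It shows that gradients stay strongly correlated up to angles of order $1/\min(\Lambda,N)$.

**Corollary 1** (derivatives with respect to neurons)**.** *Let $d=N$, so that the input is a layer of $N$ neurons, and let $N$ exceed an absolute constant. The correlation between $\partial f/\partial x_n$ at the two inputs, averaged over the neurons $n$, is $\asymp(1+\Lambda\theta)^{-3}+(1+N\theta)^{-1}$.*

### 3.2. Leading constants

Define the infinite-width cosines $c_l=\cos\theta_l$ and correlations $\Pi_l$ by $\theta_0=\theta$ and
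$$c_l=(1-s_l)c_{l-1}+s_l\psi(c_{l-1}),\qquad\Pi_l=\prod_{j=1}^l\Big(1-\frac{s_j\theta_{j-1}}\pi\Big).$$
To each layer attach a function $\nu$ and a number $\tau$:

| layer | $\nu(c)$ | $\tau=\nu(1)/2N$ |
|---|---|---|
| plain | $2\psi$ | $1/N$ |
| residual | $s(1-s)(\psi+c\psi')+s^2\psi\,(2+\psi')$ | $s(1+s/2)/N$ |

Let $\xi_1,\xi_2,\dots$ be independent random variables. With probability $1-e^{-2\tau_l}$ we set $\xi_l=0$. Otherwise $\log\xi_l\sim\mathcal N(\tau_l,2\tau_l)$.

**Theorem 2** (leading constants, uniformly in depth)**.**

*a) If $N\theta\ge1$, then*
$$\mathcal R(\theta)=\Big(\Pi_L+\frac1N\sum_{l=1}^L\nu_l(c_{l-1})\,\Pi_{l-1}\Big)\Big(1+O\big((N\theta)^{-1/6}\big)\Big).$$

*b) For all $\theta\in(0,\pi/2]$,*
$$\mathcal R(\theta)=\mathbb E\Big[\Big(1+\frac\theta{3\pi}\sum_{l=1}^Ls_l\,\xi_1\cdots\xi_{l-1}\Big)^{-3}\Big]+O\big(\theta^{1/2}+N^{-1/4}\big).$$

As $N\to\infty$, part (a) has vanishing relative error if $N\theta\to\infty$, and part (b) does if $N\theta$ stays bounded. Neither restricts the depth. At a fixed angle, the ratio of the second term in (a) to the first has order $\Lambda^3/N$. Hence the infinite-width prediction $\Pi_L$ is asymptotically exact if and only if $\Lambda=o(N^{1/3})$.

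### 3.3. Rescaling and highway networks

Up to a scalar that does not affect correlations, the block $\alpha(x+\beta\mathbf V\rho(\mathbf Wx))$ is a residual layer of strength $\beta^2/(1+\beta^2)$. Theorem 1 therefore covers each rescaling considered by Balduzzi et al.:

| architecture | their correlation | $\Lambda$ in theorem 1 |
|---|---|---|
| feedforward | $2^{-L}$ | $L$ |
| resnet, $\beta=1$ | $(3/4)^L$ | $(L+1)/2$ |
| resnet, $j$-th branch scaled by $\beta/\sqrt{1+\beta^2(j-1)}$, $\beta\le1$ | $\sim1/(\beta\sqrt L)$ | $\asymp1+\log(1+\beta^2L)$ |
| highway, scalar gates $\gamma_1^2+\gamma_2^2=1$ | $(1-\gamma_2^2/2)^L$ | $1+(L-1)\gamma_2^2$ |

The third row is the deterministic rescaling by which they model batch normalization. Our residual branches keep both weight matrices, whereas their analysis drops one. The inner matrix provides the rotation invariance used in the proofs.

### 3.4. Mean-centered networks

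Let $q=1-1/\pi$ and $\mathbf H=I-\mathbf 1\mathbf 1^\top/N$. In a **centered** network every layer is
$$x\mapsto\sigma\mathbf H\rho(\mathbf Wx),\qquad\sigma^2=\frac N{(N-1)q}.$$
The factor $\sigma$ preserves expected squared lengths and has no effect on $\mathcal R$.

**Theorem 3** (exponential shattering under centering)**.** *For each $N\ge8$ there are numbers $\kappa_N>0$ and $q_N$, with $q\le q_N\le q\frac{N-1}{N-3}<1$, such that for all $L\ge1$ and $\theta\in(0,\pi/2]$:*

*a) The rate per layer is $q_N$:*
$$\kappa_N\,q_N^L\le\mathcal R(\theta)\le\frac{q_N^L}{1-\cos\theta}.$$

*b) With $C_\theta$ depending only on $\theta$,*
$$2^{-L}+N^{-2}e^{-CL/N}q^L\lesssim\mathcal R(\theta)\le C_\theta\big(2^{-L}+N^{-2}q_N^L\big).$$

For fixed $\theta$ and $L\le N$, the correlation thus has order $2^{-L}+N^{-2}q^L$. The two parts together show that $2^L\mathcal R$ stays bounded if and only if
$$L\le\frac{2\log N}{\log(2-2/\pi)}+O(1).$$
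The limits in width and depth do not commute. The rate $\mathcal R^{1/L}$ tends to $1/2$ if the width goes to infinity first, and to $1-1/\pi$ if the depth does.

## 4. Conclusion

Gradient correlations in He-initialized networks obey a single law, with or without skip-connections. They decay cubically in the effective depth, down to a floor set by the width. Centering produces exponential shattering, but the rate $1/2$ lasts only for logarithmically many layers.

The results concern averages over the weights, as does the original theorem. We have not treated biases, or batch normalization with statistics computed from a minibatch. The latter couples the inputs to one another and would need a different argument.

# APPENDIX

## A1. Gradients and the output kernel

By homogeneity we may take unit inputs. Put $c=\cos\theta$ and $v=1-c\asymp\theta^2$. We regard a function of the angle as a function of either $c$ or $v$. Primes on $k$, $\psi$ and $G_m$ below denote $d/dc$. Primes on other functions denote $d/dv$.

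Suppose a layer maps unit vectors $x,y$ to $X,Y$. Put $\omega=|X||Y|$, and define $\hat v\in[0,2]$ by $\langle X,Y\rangle=\omega(1-\hat v)$, arbitrarily if $\omega=0$. By rotation invariance the law of the Gram matrix of $X,Y$ depends only on $v$. The **transfer operator** of the layer is
$$TF(v)=\mathbb E[\omega F(\hat v)].$$
It preserves pointwise inequalities.

We use **Mehler's formula**. Let $g,\tilde g$ be standard Gaussian vectors with cross-covariance $cI$, and let $\Psi$ be square integrable. Then
$$\mathbb E\langle\Psi(g),\Psi(\tilde g)\rangle=\sum_m\|\Psi_m\|^2c^m,$$
where $\Psi_m$ is the Hermite component of degree $m$. The constant coefficient is $|\mathbb E\Psi|^2$. For Lipschitz $\Psi$ the linear coefficient is $\sum_i|\mathbb E\,\partial_i\Psi|^2$.

**Lemma A1.** *For all the networks of section 3, $\mathbb E[f(x)f(y)]=|x||y|k(c)$, where*
$$k=T_1\cdots T_L[c]=\sum_{m\ge0}p_mc^m,\qquad p_m\ge0,\quad\sum_m p_m=1.$$
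*For unit inputs with $|c|<1$,*
$$\mathbb E[\nabla f(x)\nabla f(y)^\top]=k'I+(k-ck')\,xy^\top+k''\,(y-cx)(x-cy)^\top.\tag{A1}$$
*With plain and residual layers, the variance in every unit direction is $1$, and $k'(1)=1$.*

*Proof.* The operator formula follows from homogeneity by conditioning on one layer at a time. The series is Mehler's formula applied to the first pre-activations, conditionally on the other weights. Also $k(1)=1$, since each layer preserves expected squared lengths.

Fix $x\neq0$. Almost surely, each layer either has no zero pre-activation, or has an input that vanishes identically near $x$. Thus $f$ is almost surely differentiable at $x$. Its Lipschitz constant is square integrable, so difference quotients converge in $L^2$. Differentiating $|x||y|k(c)$ in $x$ and $y$ gives (A1).

For a row $w$ of $\mathbf W$ and $x\ne0$, the symmetry $w\mapsto-w$ gives $\mathbb E[\mathbf 1_{w\cdot x>0}(w\cdot j)^2]=|j|^2/N$. Hence plain and residual layers preserve the expected squared length of a directional derivative $j$, and the variance is $1$. Finally, $2(1-k(\cos\theta))=\mathbb E(f(x)-f(y))^2\sim\theta^2$ as $\theta\to0$, which gives $k'(1)=1$. □

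Until section A5 all layers are plain or residual. Put $u(v)=1-k(1-v)$. By the lemma,
$$\mathcal R=u',\quad u'(0)=1,\quad\text{and $u'$ is nonnegative, nonincreasing and convex on }[0,1].\tag{A2}$$

**Lemma A2.** *For $\theta\le\pi/2$ we have $\mathcal R\ge p_1\ge1/(2\pi N)$.*

*Proof.* The first inequality holds because $c\ge0$.

The kernel of layers $2,\dots,L$ is a continuous positive definite function of the inner product on $S^{N-1}$. By Schoenberg (1942), any such function equals $\sum\gamma_mG_m$ with summable $\gamma_m\ge0$. Here $G_m$ are the Gegenbauer polynomials normalized by $G_m(1)=1$. They satisfy $|G_m|\le1$, $G_0=1$, $G_1=c$ and $G_m'(1)=m(m+N-2)/(N-1)\ge m$.

As in lemma A1, this kernel has value and derivative $1$ at $c=1$. So $\sum\gamma_m=1$, and Fatou's lemma gives $\sum m\gamma_m\le1$. It follows that $2\gamma_0+\gamma_1\ge1$.

Now $k=\sum\gamma_mT_1G_m$. Each $T_1G_m$ has nonnegative coefficients, by the addition formula for spherical harmonics and Mehler's formula. The linear coefficient of $T_1G_1=\psi$ is $1/2$. That of $T_1G_0=\mathbb E|X||Y|$ is, with $0/0=0$,
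$$2\Big(\mathbb E\frac{\rho(g_1)}{|\rho(g)|}\Big)^2\ge2\Big(\mathbb E\frac{\rho(g_1)}{|g|}\Big)^2=2\Big(\frac{\mathbb E\rho(g_1)}{\mathbb E|g|}\Big)^2\ge\frac1{\pi N}.$$
The equality uses the independence of $|g|$ and $g/|g|$. Therefore $p_1\ge\gamma_0/(\pi N)+\gamma_1/2\ge1/(2\pi N)$. □

## A2. The infinite-width recursion

Let $\chi(v)=\psi(c)-c=(\sin\theta-\theta\cos\theta)/\pi$ and $\phi_l(v)=v-s_l\chi(v)$. On $[0,2]$ we have
$$\chi'=\theta/\pi,\qquad\chi\le v/2,\qquad\chi\asymp\theta^3,\qquad\chi=\theta^3/(3\pi)+O(\theta^5).$$
So $\phi_l$ is increasing and concave, with $v/2\le\phi_l\le v$. Put $v_l=\phi_l\circ\dots\circ\phi_1=1-c_l$. Then $v_l'=\Pi_l$. Comparison with an integral gives
$$\sum_{l=1}^Ls_l(1+\Lambda_{l-1}\theta)^{-p}\asymp\frac\Lambda{1+\Lambda\theta}\le\frac1\theta\qquad(p=2,3).\tag{A3}$$

**Lemma A3.** *For any sequence of strengths and $0<v<2$,*
$$v_l\asymp\frac v{(1+\Lambda_l\theta)^2},\qquad v_l'\lesssim\frac1{(1+\Lambda_l\theta)^3},\qquad|v_l''|\lesssim\frac{(1+\Lambda_l\theta)^{-3}}{v\sqrt{2-v}}.$$
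*For $v\le1$ the second estimate is two-sided.*

*Proof.* We have $v_l/v_{l-1}=1-s_l\chi(v_{l-1})/v_{l-1}\in[\frac12,1]$. Hence $v_l^{-1/2}-v_{l-1}^{-1/2}\asymp s_l$, which gives the first estimate. With (A3) it yields
$$\sum_ls_lv_{l-1}\lesssim\theta.\tag{A4}$$

Next, $\frac32\log(v_{l-1}/v_l)=s_l\theta_{l-1}/\pi+O(s_lv_{l-1})$. Summing and using (A4),
$$\exp\Big(-\sum_{j\le l}s_j\theta_{j-1}/\pi\Big)\asymp(v_l/v)^{3/2}\asymp(1+\Lambda_l\theta)^{-3}.$$
Up to a constant, this bounds $\Pi_l$, and also $\Pi_l$ with any one factor removed. If $v\le1$, every factor is at least $\frac12$, and (A4) gives the reverse bound.

Finally, $\theta_j'=v_j'/\sqrt{v_j(2-v_j)}\lesssim(1+\Lambda_j\theta)^{-2}/(\theta\sqrt{2-v})$. Differentiate $\Pi_l$ by the product rule and apply (A3). □

## A3. One layer at finite width

Fix a layer of strength $s$ and a value $v\in(0,2]$. Obtuse angles are included because residual layers can create them. Put
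$$\bar v=\phi(v),\qquad b=1-T1,\qquad a(v)=\int_c^1\nu,\qquad I=\{t:|t-\bar v|\le\bar v(2-\bar v)/4\}.$$

**Lemma A4.** *Let $F$ be $O(1)$-Lipschitz on $[0,2]$ and $C^2$ on $(0,2)$, with $F(0)=0$.*

*a) We have $b\ge0$, $\;Tv=\bar v-b$ and $Nb=a+O(svN^{-1/2})$.*

*b) If $|F(t)|/t$, $|F'(t)|$ and $t(2-t)|F''(t)|$ are at most $\kappa$ on $I$, then*
$$|TF(v)-F(\bar v)|\lesssim\frac{sv}N\big(\kappa+N^{-1/2}\big).$$

*c) If $F$ is $C^3$ and $t^{j-1}F^{(j)}(t)=O(1)$ for $j=2,3$, then*
$$b+TF(v)=F(\bar v)+\tau\bar v\big[2-2F'(\bar v)+4\bar vF''(\bar v)\big]+O\big(sv^2+svN^{-3/2}\big).$$

*Proof.* **Moments.** Let $\epsilon=\sqrt{s/N}$. Write $x_\pm=x\pm y$, $X_\pm=X\pm Y$ and $\eta_\pm=\rho(\mathbf Wx)\pm\rho(\mathbf Wy)$. Put
$$Q_\pm=\tfrac12|X_\pm|^2,\qquad Z=\langle X_+,X_-\rangle=|X|^2-|Y|^2,\qquad\delta=\tfrac12(|X|-|Y|)^2.$$
The means of $Q_-,Q_+,Z$ are $\bar v,\,2-\bar v,\,0$. We claim that for each fixed $p$,
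$$\|Q_--\bar v\|_p\lesssim\epsilon v,\qquad\|Z\|_p\lesssim\epsilon\sqrt v,\qquad\|Q_+-(2-\bar v)\|_p\lesssim\epsilon\sqrt{2-\bar v}.\tag{A5}$$

The coordinates of $\sqrt N\eta_-$ and $\sqrt N\eta_+$ have $L^p$ norms $O(\sqrt v)$ and $O(1)$. For a plain layer, (A5) is therefore the Marcinkiewicz–Zygmund inequality for averages of independent variables.

For a residual layer and $i,j\in\{+,-\}$,
$$\langle X_i,X_j\rangle=(1-s)\langle x_i,x_j\rangle+\sqrt{s(1-s)}\,(x_i^\top\mathbf V\eta_j+x_j^\top\mathbf V\eta_i)+s\langle\mathbf V\eta_i,\mathbf V\eta_j\rangle.$$
Given $\mathbf W$, the variable $x_i^\top\mathbf V\eta_j$ is centered Gaussian with variance $|x_i|^2|\eta_j|^2/N$. The last inner product is within $O(|\eta_i||\eta_j|/\sqrt N)$ of $\langle\eta_i,\eta_j\rangle$ in conditional $L^p$. Together with the plain case this gives (A5). For $Q_+$ we use
$$2-\bar v\ge\tfrac12(1-s)|x_+|^2+s.$$
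In particular $2-\bar v\ge s$, for both kinds of layer.

Let $\mathcal G$ be the event that $|X|,|Y|\in[\frac12,2]$. By (A5), $|X|^2-1$ and $|Y|^2-1$ are $O(\epsilon)$ in $L^p$. Hence $\mathbb P(\mathcal G^c)\lesssim\epsilon^p$ for each fixed $p$.

We also need a variance identity. Let $z,\tilde z$ be fixed unit vectors, and let $\eta,\tilde\eta$ be independent of $\mathbf V$. Terms linear and quadratic in $\mathbf V$ are uncorrelated, so
$$\begin{aligned}&\operatorname{Var}\big(|\sqrt{1-s}\,z+\sqrt s\,\mathbf V\eta|^2-|\sqrt{1-s}\,\tilde z+\sqrt s\,\mathbf V\tilde\eta|^2\big)\\&\quad=\frac{4s(1-s)}N\mathbb E\|z\eta^\top-\tilde z\tilde\eta^\top\|_F^2+s^2\operatorname{Var}(|\eta|^2-|\tilde\eta|^2)+\frac{2s^2}N\mathbb E\|\eta\eta^\top-\tilde\eta\tilde\eta^\top\|_F^2.\end{aligned}\tag{A6}$$

**a)** Since $\mathbb E|X|^2=\mathbb E|Y|^2=1$, we have $b=\mathbb E\delta\geq0$. Since $\omega\hat v=Q_--\delta$, we have $Tv=\bar v-b$.

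On $\mathcal G$,
$$\delta=\frac{Z^2}{2(|X|+|Y|)^2}=\frac{Z^2}8\Big(1+O\big(\big||X|^2-1\big|+\big||Y|^2-1\big|\big)\Big).$$
Off $\mathcal G$, use $\delta\le Q_-$ and Cauchy–Schwarz. This gives $b=\frac18\operatorname{Var}Z+O(\epsilon^3v)$.

For a plain layer, $\frac N8\operatorname{Var}Z=\frac32-\mathbb E[\rho(g_1)^2\rho(\tilde g_1)^2]=:a_0$. This vanishes at $c=1$. By Gaussian integration by parts, its derivative in $c$ is $-4\mathbb E[\rho(g_1)\rho(\tilde g_1)]=-2\psi$. So $a_0=2\int_c^1\psi$, as required.

For a residual layer, apply (A6) with $z=x$, $\tilde z=y$, $\eta=\rho(\mathbf Wx)$ and $\tilde\eta=\rho(\mathbf Wy)$. Here $\mathbb E(|\eta|^4-\langle\eta,\tilde\eta\rangle^2)=(1-\frac1N)(1-\psi^2)+4a_0/N$. Thus
$$\tfrac N8\operatorname{Var}Z=s(1-s)(1-c\psi)+s^2\big(a_0+\tfrac12(1-\psi^2)\big)+O(sv/N)=a+O(sv/N).$$

**b)** Put $\Delta=\hat v-\bar v$ and $S=\frac12[(2-\bar v)Q_--\bar vQ_+]$, which has mean zero. From $\omega\hat v=Q_--\delta$ and $\omega(2-\hat v)=Q_+-\delta$ we get
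$$\omega\Delta=S-(1-\bar v)\delta,\qquad\text{so}\qquad\|\Delta\mathbf 1_{\mathcal G}\|_p\lesssim\epsilon v\sqrt{2-\bar v}.\tag{A7}$$
Let $\mathcal G_1=\mathcal G\cap\{\hat v\in I\}$. The remainder $F(\hat v)-F(\bar v)-F'(\bar v)\Delta$ is always $O(|\Delta|)$. Moreover,
$$\mathbb E[\omega|\Delta|;\mathcal G^c]\le\mathbb E[Q_-+\omega\bar v;\mathcal G^c]\lesssim\epsilon^3v,$$
$$\mathbb E[\omega|\Delta|;\mathcal G\setminus\mathcal G_1]\lesssim\frac{\mathbb E[|\Delta|^3;\mathcal G]}{v^2(2-\bar v)^2}\lesssim\frac{\epsilon^3v}{\sqrt s}.$$
Both bounds are $O(svN^{-3/2})$. By (a), $\mathbb E[\omega\Delta]=-b(1-\bar v)$. Taylor's theorem on $\mathcal G_1$ gives
$$TF(v)=F(\bar v)-b\big[F(\bar v)+(1-\bar v)F'(\bar v)\big]+\tfrac12\mathbb E[\omega\Delta^2F''(t);\mathcal G_1]+O(svN^{-3/2}),\tag{A8}$$
where $t$ lies between $\bar v$ and $\hat v$. The claim follows from $b\lesssim sv/N$ and (A7).

**c)** For $v>1$ the claim follows from (b), so let $v\le1$. Replacing $F''(t)$ by $F''(\bar v)$ in (A8) costs $O(\epsilon^3v)$. By (A5) and (A7), $\mathbb E[\omega\Delta^2;\mathcal G_1]=\mathbb ES^2+O(\epsilon^3v^2)$. Since $\bar v=v(1+O(\theta))$,
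$$\mathbb ES^2=\bar v^2\Big[\operatorname{Var}\Big(\frac{|X_-|^2}{|x_-|^2}-\frac{|X_+|^2}{|x_+|^2}\Big)+O(\epsilon^2\theta)\Big].$$

Take $\eta=\eta_-/|x_-|$ and $\tilde\eta=\eta_+/|x_+|$. Since $x_-\perp x_+$, each pair $\sqrt{N/2}\,(\eta_i,\tilde\eta_i)$ equals $\mathbf 1_{g>0}(\zeta,g)$ for independent standard Gaussians $\zeta,g$, unless the neuron is active for exactly one input. That event is a cone of probability $\theta/\pi$, and on it the pair is $O(\sqrt{\zeta^2+g^2})$. So the moments of the two pairs, up to order four, agree to within $O(\theta)$.

For a plain layer the variance above is therefore $(8+O(\theta))/N$. For a residual layer, (A6) gives
$$\big[8s(1-s)+8s^2+4s^2+O(s\theta+s/N)\big]/N.$$
In both cases the main term is $8\tau$. Also, (a) gives $b=2\tau\bar v+O(sv^{3/2}/N+svN^{-3/2})$. Substitute these into (A8), and use $F(\bar v)=O(v)$ and $v^{3/2}/N\le v^2+v/N^2$. □

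## A4. Many layers

Write $U_l=T_1\cdots T_l$, with $U_0$ the identity. Since $u=1-U_L(1-v)$,
$$u=U_Lv+\sum_{l=1}^LU_{l-1}b_l.\tag{A9}$$
By lemma A4(a), $T_l$ integrates against a measure of mass at most $1$ and first moment at most $\phi_l(v)$. Placing the missing mass at $0$ and applying Jensen's inequality repeatedly gives
$$U_lF\le F\circ v_l\qquad\text{for concave nondecreasing $F$ with }F(0)=0.\tag{A10}$$

**Proposition A1.** *Let $\tilde u=v_L+\frac1N\sum_{l=1}^La_l\circ v_{l-1}$. Then*
$$|u-\tilde u|\lesssim\frac\theta N\Big(\frac1{1+\Lambda\theta}+\frac1{\sqrt{N\theta}}\Big).$$

*Proof.* For a function $F$ and $m\le L$, put $F_l=F\circ\phi_m\circ\dots\circ\phi_{l+1}$. Telescoping gives
$$U_mF-F\circ v_m=\sum_{l=1}^mU_{l-1}\big(T_lF_l-F_l\circ\phi_l\big).\tag{A11}$$

First take $F(v)=v$ and $m=L$. By lemma A3, applied to the layers after $l$, lemma A4(b) holds for $F_l$ with $\kappa\lesssim F_{l-1}(v)/v$. By (A10), $U_{l-1}F_{l-1}\le v_L$ and $U_{l-1}v\le v_{l-1}$. Using (A4),
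$$|U_Lv-v_L|\lesssim\frac1N\sum_ls_l\big(v_L+v_{l-1}N^{-1/2}\big)\lesssim\frac\theta N\Big(\frac1{1+\Lambda\theta}+N^{-1/2}\Big).$$

Next take $F=a_{m+1}/s_{m+1}$ with $m<L$. It satisfies $|F'|\lesssim1$ and $|F''(t)|\lesssim(t(2-t))^{-1/2}$. Any composition $\Phi$ of the maps $\phi_j$ satisfies $\Phi(t)\le t$ and $0\le\Phi'(t)\le\Phi(t)/t$. The chain rule and lemma A3 then give $t(2-t)|(F\circ\Phi)''(t)|\lesssim1$. So lemma A4(b) holds for $F_l$ with $\kappa\lesssim1$, and (A11) is $O(\theta/N)$ by (A10) and (A4).

The left side of (A11) is also $O(v_m)$, by (A10), and $v_m\lesssim\Lambda_{m+1}^{-2}$. Consequently,
$$\sum_l|U_{l-1}a_l-a_l\circ v_{l-1}|\lesssim\sum_ls_l\min\Big(\frac\theta N,\frac1{\Lambda_l^2}\Big)\le\int_0^\infty\min\Big(\frac\theta N,\frac1{t^2}\Big)dt=2\sqrt{\frac\theta N}.$$
Finally, $\sum_lU_{l-1}|Nb_l-a_l|\lesssim\theta N^{-1/2}$ by lemma A4(a), (A10) and (A4). Insert the three estimates into (A9). □

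We pass from values to derivatives as follows. Suppose that $|D|\lesssim\varepsilon Mv$ and $|D''|\lesssim M/v$ on $[3v/4,v]$, where $0<\varepsilon\le1$. A backward difference quotient with step $v\sqrt\varepsilon/4$ shows that
$$|D'(v)|\lesssim M\sqrt\varepsilon.\tag{A12}$$

**Proof of theorem 2(a).** The main term in the theorem is $\tilde u'(v)$. Let
$$M=(1+\Lambda\theta)^{-3}+(N\theta)^{-1},\qquad\varepsilon=(N\theta)^{-1/3}.$$
On $(0,1]$ we have $a_l'\asymp s_l$ and $|a_l''(t)|\lesssim s_l/\sqrt t$. Lemma A3 and (A3) give, throughout $[v/4,v]$,
$$\tilde u'\asymp(1+\Lambda\theta)^{-3}+\frac\Lambda{N(1+\Lambda\theta)}\asymp M,\qquad|\tilde u''|\lesssim M/v.$$
To see the comparison with $M$, treat $\Lambda\theta\le1$ and $\Lambda\theta>1$ separately and use $N\theta\ge1$.

Young's inequality gives $(N\theta)^{-2/3}(1+\Lambda\theta)^{-1}\le M$. Proposition A1 therefore yields $|u-\tilde u|\lesssim\varepsilon Mv$ on $[v/4,v]$.

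Now use (A2). Since $u'$ is nonincreasing,
$$u'(v/2)\le\frac{u(v/2)-u(v/4)}{v/4}\lesssim M.$$
Since $u'$ is also convex and nonnegative, $|u''|\le4u'(v/2)/v\lesssim M/v$ on $[3v/4,v]$. Apply (A12) to $D=u-\tilde u$. □

**Proof of theorem 1.** Part (a) and the explicit floor are lemmas A1 and A2.

Choose an absolute $K\geq1$ such that the relative error in theorem 2(a) is at most $\frac12$ when $N\theta\ge K$. In that range $\mathcal R\asymp M$, as claimed.

When $N\theta<K$ we must show $\mathcal R\asymp1$. The upper bound holds by (A2). If $K/N\le\pi/2$, monotonicity gives $\mathcal R(\theta)\ge\mathcal R(K/N)\gtrsim1$. Otherwise $N<2K/\pi$, and lemma A2 applies. □

**Proof of corollary 1.** Every coordinate has variance $1$. By (A1), the average correlation is
$$k'+\frac cN\big(k-ck'-(1-c^2)k''\big).$$
By (A2) and theorem 1, $vk''\le2u'(v/2)\lesssim\mathcal R$. The average is thus $\mathcal R\,(1+O(1/N))+ck/N$. By lemma A2, $0\le ck/N\le2\pi\mathcal R$. □

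**Proof of theorem 2(b).** Both $\mathcal R$ and the expectation lie in $[0,1]$. We may therefore assume that $N$ is large and that $\varepsilon=\theta+N^{-1/2}\le1$. For $B\ge0$ let
$$F_B(v)=\frac v{(1+B\sqrt{2v})^2},\qquad\text{so that}\quad F_B'=(1+B\sqrt{2v})^{-3},\quad F_{B_1}\circ F_{B_2}=F_{B_1+B_2}.$$
These functions satisfy the hypotheses of lemma A4(c) uniformly in $B$.

We have $F_{e^tB}(v)=e^{-2t}F_B(e^{2t}v)$, and its first four derivatives in $t$ are uniformly $O(v)$. At $t=0$ the first two are $2vF_B'-2F_B$ and $4v^2F_B''-4vF_B'+4F_B$. Since $F_0(v)=v$, Taylor expansion gives
$$\mathbb EF_{\xi B}=F_B+\tau v\,[2-2F_B'+4vF_B'']+O(\tau^2v).$$
Also $\phi(v)=F_{s/3\pi}(v)+O(sv^2)$. Comparing with lemma A4(c),
$$b+TF_B=\mathbb EF_{s/3\pi+\xi B}+O\big(sv^2+svN^{-3/2}\big).$$
Define $B_L=0$ and $B_{l-1}=s_l/3\pi+\xi_lB_l$, so that $3\pi B_0=\sum_ls_l\xi_1\cdots\xi_{l-1}$. Average the last display over $B=B_l$, which is independent of $\xi_l$. Telescoping with (A9) gives
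$$|u-\mathbb EF_{B_0}|\lesssim\sum_ls_lU_{l-1}\big(v^2+vN^{-3/2}\big).$$

It remains to bound this sum. For large $N$, lemma A4(a) gives $v-T_lv=s_l\chi+b_l\gtrsim s_l(v^{3/2}+v/N)$. Applying $U_{l-1}$ and summing,
$$\sum_ls_lU_{l-1}v^{3/2}\lesssim v,\qquad\sum_ls_lU_{l-1}v\lesssim Nv.$$
Lemma A4(b) for $F=v^{3/2}$, with $\kappa\lesssim\sqrt v$, gives
$$T_lv^{3/2}\le v^{3/2}-s_lv^2/C+Cs_l\big(v^{3/2}/N+vN^{-3/2}\big).$$
Summing in the same way, $\sum_ls_lU_{l-1}v^2\lesssim v^{3/2}+vN^{-1/2}$. Hence $|u-\mathbb EF_{B_0}|\lesssim\varepsilon v$.

Both functions have second derivative $O(1/v)$; for $u$ this follows from (A2). By (A12),
$$\mathcal R=\mathbb E\big[(1+B_0\sqrt{2v})^{-3}\big]+O(\sqrt\varepsilon).$$
Replacing $\sqrt{2v}=\theta(1+O(\theta^2))$ by $\theta$ costs $O(\theta^2)$. □

## A5. Centered gradients

A centered layer maps a unit vector to $X=\sigma\sqrt{2/N}\,\mathbf H\rho(g)$, with $g$ standard Gaussian. The expectation of a sample covariance gives
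$$T[c]=\tilde\psi(c):=\frac{\psi(c)-1/\pi}q=\lambda c+\frac{c^2}{2\pi q}+\cdots,\qquad\lambda=\frac1{2q}<0.74.$$
Write $k_L$ for the kernel at depth $L$, and $\mathcal V_L=\mathbb E[\partial_ef(x)^2]$. By (A1), $\mathcal R=k_L'(c)/\mathcal V_L$.

**Lemma A5.** *For $N\ge8$ there is $q_N\in[q,q\frac{N-1}{N-3}]$ such that $q_N^{-L}\le\mathcal V_L\le\min(q^{-L},Cq_N^{-L})$.*

*Proof.* Let $\mathbf D$ be the diagonal matrix of activations at a unit input. The Jacobian of the layer maps that input to $X$. It maps an orthogonal unit vector to $\dot X=\sigma\sqrt{2/N}\,\mathbf H\mathbf D\zeta$, where $\zeta$ is standard Gaussian and independent of $g$.

We have $\mathbb E|\dot X|^2=1/q$. The component of $\dot X$ along $X$ has second moment at most $2\sigma^2/N$. So the component orthogonal to $X$ has second moment
$$\mu\in\Big[\frac{N-3}{(N-1)q},\frac1q\Big],\qquad\mu>1.04.$$

Split the derivative $j_l=\partial_ex_l$ into components parallel and orthogonal to $x_l$. Cross terms vanish because $\zeta$ is centered. Hence
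$$\mathbb E|j_l^\perp|^2=\mu^l,\qquad\mathbb E|j_{l+1}|^2=\mathbb E|j_l|^2+(1/q-1)\mu^l.$$
Thus $\mathcal V_L=1+(1/q-1)\sum_{l=0}^{L-1}\mu^l$. Take $q_N=1/\mu$. □

Mehler's formula, applied to $\Psi=X^{\otimes m}/|X|^{m-1}$, gives
$$T[c^m]=\sum_{n\ge0}\mathsf P(m,n)c^n,\qquad\mathsf P(m,n)\ge0.$$
Setting $c=1$ shows that $\mathsf P$ is a stochastic matrix. The coefficients of $k_L$ are $p_m^{(L)}=\mathsf P^L(1,m)$.

**Lemma A6.** *We have $\mathsf P(1,0)=0$, $\mathsf P(1,1)=\lambda$ and $\mathsf P(1,2)=1/(2\pi q)$. For $N\ge8$,*
$$\mathsf P(0,0)\ge e^{-C/N},\qquad\mathsf P(2,0)\gtrsim1/N,\qquad\mathsf P(0,1)\gtrsim1/N.$$

*Proof.* The first three values are coefficients of $\tilde\psi$. The Gaussian Poincaré inequality gives
$$\mathsf P(0,0)=1-\operatorname{Var}|X|\ge1-2\sigma^2/N>\tfrac12.$$
Comparing the Frobenius norm with the trace, $\mathsf P(2,0)=\|\mathbb E[XX^\top/|X|]\|_F^2\ge\mathsf P(0,0)/N$.

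Finally, almost everywhere,
$$\sum_i\partial_i|\mathbf H\rho(g)|=\frac{\sum_{i\ne j}\rho(g_i)\mathbf 1_{g_j<0}}{N|\mathbf H\rho(g)|}\ge\frac{\sum_{i\ne j}\rho(g_i)\mathbf 1_{g_j<0}}{N|g|}.$$
As in lemma A2, the right side has mean at least $(N-1)/(2\sqrt{2\pi N})$. Therefore $\mathsf P(0,1)\ge\frac1N\big(\sum_i\mathbb E\,\partial_i|X|\big)^2\gtrsim1/N$. □

**Proof of theorem 3(a).** Convexity gives $k_L'(c)\le1/(1-c)$. With lemma A5 this is the upper bound.

For the lower bound, note that $|T[c^m]|\le T1$. Evaluating at $c=-1$, for every $m$,
$$\sum_{n\text{ even}}\mathsf P(m,n)=\frac{1+T[c^m]}2\ge\frac{1-T1}2=\sum_{n\text{ odd}}\mathsf P(0,n)\ge\mathsf P(0,1).$$
For even $n$ and orthogonal inputs,
$$\mathsf P(n,0)=\mathbb E[\omega(1-\hat v)^n]\ge\mathbb E[\omega;\hat v=0].$$
The last quantity does not depend on $n$. It is positive, because both inputs may activate only the first neuron.

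Thus, from any state, the chain moves to an even state, then to $0$, then to $1$, with probability bounded below in terms of $N$ alone. This bounds $p_1^{(L)}$ from below for $L\ge3$. For smaller $L$ use $p_1^{(L)}\ge\lambda^L$. Since $k_L'(c)\ge p_1^{(L)}$, lemma A5 completes the proof. □

**Proof of theorem 3(b).** For $L\ge3$, the paths $1\to\dots\to1$ and $1\to2\to0\to\dots\to0\to1$ give
$$p_1^{(L)}\gtrsim\lambda^L+N^{-2}e^{-CL/N}.$$
For $L\le2$ the first path suffices. Dividing by $\mathcal V_L\le q^{-L}$ proves the lower bound.

For the upper bound it is enough to show that
$$k_L'(c)\le C_\theta(\lambda^L+N^{-2}).\tag{A13}$$
Indeed, $(q_N\lambda)^L\lesssim2^{-L}$ for $L\le N$, and $\lambda^L\lesssim N^{-2}$ for $L>N$. Since $k_L'(c)\le1/(1-c)$, we may assume that $N$ is large.

*Bounds on transitions.* The variables $|X|^2$, $|Y|^2$ and $\langle X,Y\rangle$ are rescaled sample covariances. In each $L^p$ they lie within $O(N^{-1/2})$ of $1$, $1$ and $\tilde\psi(c)$. Fix $t\in(0,1)$ and $t_1\in(\tilde\psi(t),1)$. For inputs with cosine $t$, we have $|1-\hat v|\le t_1$ outside an event of probability $O(N^{-6})$. Since $\mathbb E\omega\le1$ and $\|\omega\|_2\lesssim1$,
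$$\sum_n\mathsf P(m,n)t^n\le t_1^m+C_{t,t_1}N^{-3}\qquad(m\ge1).\tag{A14}$$

Fix $\lambda_1\in(\lambda,\sqrt\lambda)$ and a small $r>0$ with $\tilde\psi(r)<\lambda_1r$. For inputs with cosine $N^{-1/2}$ we have $\mathbb E\langle X,Y\rangle^2\lesssim1/N$. Outside an event of probability $O(N^{-6})$ we also have $\omega\ge\frac12$ and $|1-\hat v|\le r$, in which case $\omega|1-\hat v|^m\le2r^{m-2}\langle X,Y\rangle^2$ for $m\geq2$. Therefore
$$\mathsf P(m,0)+N^{-1/2}\mathsf P(m,1)\lesssim r^m/N+N^{-3}\qquad(m\ge2).\tag{A15}$$

*Recursion.* Put $\alpha_L=p_0^{(L)}$, $\beta_L=p_1^{(L)}$ and $\gamma_L=\sum_{m\ge2}p_m^{(L)}r^m$. Lemma A6, (A15), and (A14) with $t=r$ and $t_1=\lambda_1r$ give
$$\begin{aligned}\alpha_{L+1}&\le\big(1-\tfrac1{CN}\big)\alpha_L+C\gamma_L/N+CN^{-3},\\\beta_{L+1}&\le\lambda\beta_L+CN^{-1/2}\gamma_L+C\alpha_L/N+CN^{-2},\\\gamma_{L+1}&\le\beta_L+\lambda_1^2\gamma_L+C\alpha_L/N+CN^{-2}.\end{aligned}$$
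Let $\alpha^*=\sup_L\alpha_L\le1$ and $m_L=\max\big(\beta_L,(\lambda-\lambda_1^2)\gamma_L\big)$. The last two inequalities imply
$$m_{L+1}\le\lambda_Nm_L+C(\alpha^*/N+N^{-2}),\qquad\lambda_N=\lambda+CN^{-1/2}\le0.9.$$
Since $m_0=1$, we obtain $m_L\le\lambda_N^L+C(\alpha^*/N+N^{-2})$.

Insert this into the first inequality and sum, starting from $\alpha_0=0$. The result is $\alpha^*\lesssim1/N+\alpha^*/N+N^{-2}\lesssim1/N$. Hence
$$m_L\lesssim\lambda_N^L+N^{-2}\lesssim\lambda^L+N^{-2},$$
where the last step treats $L\le\sqrt N$ and $L>\sqrt N$ separately.

*General angles.* Let $K_L(t)=k_L(t)-k_L(0)$. We have shown that $K_L(t)\lesssim\lambda^L+N^{-2}$ for $0\le t\le r$. For any fixed $t\in(0,1)$, strict convexity gives $\tilde\psi(t)<t$. Put $t_1=(t+\tilde\psi(t))/2$. From (A14), $\alpha^*\lesssim1/N$ and $1-\mathsf P(0,0)\lesssim1/N$, we get
$$K_{L+1}(t)\le K_L(t_1)+C_tN^{-2}.$$
Finitely many iterations of $t\mapsto t_1$ reach $(0,r]$. So $K_L(t)\le C_t(\lambda^L+N^{-2})$ for every $t\in(0,1)$, with the finitely many small values of $L$ absorbed into $C_t$. Take $t=(1+c)/2$. Convexity gives $k_L'(c)\le K_L(t)/(t-c)$, which proves (A13). □
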